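# Nearest Neighbor Estimation for Harris Recurrent Markov Chains: A Short Proof of Uniform Consistency under a Condition on Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note revisits the theorem of Sancetta (2007) on almost sure uniform consistency of the nearest neighbor estimator of a transition distribution function. We give a proof made of one exponential moment bound and one rounding argument, with no invariant measure, ergodic theorem or empirical process theory. It applies at any point $x$ whose neighborhoods are visited infinitely often, under two continuity requirements at $x$ in the conditioning variable. One concerns the distribution function at each threshold in $\mathbb R^K$. The other concerns the masses of the marginal atoms of the transition law at $x$, and is void for continuous laws. The original statement omits the second requirement, and examples show that it is false as printed.

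**Key Words:** Conditional Distribution Function, Glivenko-Cantelli Theorem, Harris Recurrence, Nearest Neighbors, Strong Markov Property.

## 1 Introduction

The problem studied here is the estimation of $P(s|x):=\Pr(X_1\le s|X_0=x)$ from one path of a Markov chain $X$ with values in $E\subseteq\mathbb R^K$. Inequalities between vectors are coordinatewise. Take the first $m$ visits to a ball of radius $r_m$ around $x$, and let $\hat P_m(s)$ be the fraction of them followed by a value at most $s$. Theorem 9 of Sancetta (2007) asserts that

$$\sup_{s\in E}\left|\hat P_m(s)-P(s|x)\right|\xrightarrow{a.s.}0\tag{1}$$

whenever $X$ is aperiodic and Harris recurrent, $r_m\to0$, and $P(s|\cdot)$ is continuous for each $s\in E$.

Yakowitz (1979) obtained uniform consistency for chains with a limiting distribution. The estimator above comes from Yakowitz (1993), who treated regression under null recurrence, and kernel estimators for null recurrent chains were analyzed by Karlsen and Tjøstheim (2001). Sancetta centers the estimator at the average of $P(s|\cdot)$ over the ball under the invariant measure. He then uses a ratio ergodic theorem for the estimation error, a differentiation theorem for the bias, and bracketing for each of the two.

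We center directly at $P(s|x)$. Given the past, each observation in the estimator falls below $s$ with probability close to $P(s|x)$. That alone gives an exponential bound, so no bias term has to be treated separately. Rounding $s$ to a finite grid then gives uniformity. The complete proof is in Appendix B.

The printed statement cannot be proved verbatim, because it is false. We amend it in two ways, and show by example that neither amendment can be dropped. First, the atoms of the marginals of the transition law need a condition. Without it we still prove convergence at each $s$, and show that the convergence is uniform exactly when the estimator recovers those atoms. Second, continuity is required for all $s\in\mathbb R^K$. This is no change when $E=\mathbb R^K$, and it is automatic for the usual state spaces. In the other direction, we need continuity only at $x$, and we assume neither irreducibility nor aperiodicity.

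The tools are classical. The exponential moment method is that of Bernstein, Hoeffding (1963) and Azuma (1967). The grid comes from the usual proof of the Glivenko-Cantelli theorem, and the role of the jumps for $K=1$ is a lemma in Chung (2001, Section 5.5). Bounding increments of a distribution function by those of its marginals is standard for copulas (Nelsen, 2006). Conditioning at visit times appears in Sancetta's own Lemma 46. Guerre (2004) and Delattre and Gaïffas (2010) replace ergodicity by recurrence or martingale structure in regression. For independent data, Portier (2021) controls the nearest neighbor bias by a modulus of continuity at $x$.

All comparisons and numbered references to Sancetta's work concern the July 2007 manuscript. We have not been able to consult its journal version or the full texts of Yakowitz's papers.

Section 2 states the result, Section 3 gives examples, and Section 4 compares the two proofs. We begin with the reason for the condition on atoms.

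### 1.1 Continuity at Each Threshold Is Not Enough

**Example 1** Let $E=[-1,0]$, $X_0=-1$, and let $(U_n)$ be iid uniform on $(0,1)$. According to independent fair coin tosses, set $X_n=-U_n$ or $X_n=U_nX_{n-1}$. Every transition law dominates half the uniform law on $E$, so the chain is aperiodic and positive Harris recurrent. For $-1\le s<0$,

$$P(s|y)=\frac{1+s}{2}+\begin{cases}\tfrac12(1-s/y),&y<s,\\ 0,&y\ge s,\end{cases}$$

which is continuous in $y\in E$. For other $s$, $P(s|\cdot)$ is constant. Thus all of Sancetta's conditions hold.

Take $x=0$. The chain never reaches $0$, so the largest observation $s^*$ used by the estimator is negative. Then $\hat P_m(s^*)=1$, while $P(s^*|0)<1/2$. The supremum in (1) exceeds $1/2$ for every $m$, whatever the radii.

## 2 Estimation of the Transition Distribution

Let $X=(X_n)_{n\ge0}$ be a Markov chain on $E\subseteq\mathbb R^K$, equipped with its Borel sets, with kernel $P(y,A)$ and any initial law. Measures on $E$ are regarded as measures on $\mathbb R^K$. The point $x\in E$ is fixed.

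### 2.1 The Estimator

Let $r_m>0$ be nonrandom, and let $B_m$ be the ball in $E$ with center $x$ and radius $r_m$, for any metric inducing the usual topology. Write $T_m(1)<T_m(2)<\cdots$ for the times $n\ge1$ at which $X_n\in B_m$. Define

$$\hat P_m(A):=\frac1m\sum_{i=1}^m I\{X_{T_m(i)+1}\in A\},\qquad \hat P_m(s):=\hat P_m\{z:z\le s\},$$

and

$$\Delta_m:=\sup_{s\in\mathbb R^K}\left|\hat P_m(s)-P(s|x)\right|.$$

Clearly, $\Delta_m\xrightarrow{a.s.}0$ implies (1). The two suprema coincide if $E=\mathbb R^K$. They also coincide if $K=1$, because $E\cap(-\infty,t]$ is then either empty or an increasing union of sets $E\cap(-\infty,s]$ with $s\in E$.

### 2.2 Uniform Consistency

**Condition 2** *Almost surely, $X$ visits every ball centered at $x$ infinitely often.*

**Remark 3** A Harris recurrent chain with invariant measure $\pi$ satisfies Condition 2 at every $x$ in the support of $\pi$ (Meyn and Tweedie, 1993). The condition is implicit in (1). If it fails and $r_m\to0$, then with positive probability $\hat P_m$ is undefined for all large $m$.

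**Condition 4** *For each $s\in\mathbb R^K$, $y\mapsto P(s|y)$ is continuous at $x$.*

**Remark 5** This is Sancetta's Condition 5 at the single point $x$, with $s$ ranging over $\mathbb R^K$. Appendix A gives cases in which $s\in E$ suffices.

Let $\mathcal H$ be the family of hyperplanes $H=\{z:z_k=t\}$ with $P(x,H)>0$. These correspond to the atoms of the $K$ marginals of $P(x,\cdot)$, so $\mathcal H$ is countable.

**Condition 6** *For each $H\in\mathcal H$, $y\mapsto P(y,H)$ is continuous at $x$.*

**Remark 7** If $s\mapsto P(s|x)$ is continuous, then $\mathcal H$ is empty and Condition 6 asks nothing. Condition 6 also holds if the continuity in Condition 4 is uniform in $s$, by inequality (3) below.

**Theorem 8** *Suppose that $r_m\to0$ and that Conditions 2 and 4 hold. Then:*

*i. $\hat P_m(s)\xrightarrow{a.s.}P(s|x)$ for each $s\in\mathbb R^K$;*

*ii. outside a null set, $\Delta_m\to0$ if and only if $\hat P_m(H)\to P(x,H)$ for every $H\in\mathcal H$;*

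*iii. if Condition 6 also holds, then $\Delta_m\xrightarrow{a.s.}0$, and hence (1) is true.*

Part *i* uses continuity only at the threshold in question. For $E=\mathbb R^K$, the hypotheses of part *ii* are no stronger than Sancetta's, so that part identifies all the cases in which his conclusion is true.

## 3 Examples

Condition 6 does not exclude atoms.

**Example 9** Let $(Z_n)$ be iid standard Gaussian, with distribution function $\Phi$. The random walk $X_n=X_{n-1}+Z_n$ has $P(s|y)=\Phi(s-y)$ and $\mathcal H$ empty. The reflected walk $X_n=(X_{n-1}+Z_n)^+$ on $[0,\infty)$ has $P(s|y)=\Phi(s-y)I\{s\ge0\}$, and its only atom has mass $P(y,\{0\})=\Phi(-y)$. Both chains are Harris recurrent, and Theorem 8 *iii* applies at every state.

The failure in Example 1 occurs at one point. The next example shows that (1) cannot be rescued by discarding a $\pi$-null set of points.

**Example 10** For $j\in\mathbb Z$, let $\theta_j\in(0,1]$ equal $j\sqrt2$ modulo one. These points are distinct and dense. The function

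$$G(t):=\sum_{j:\,\theta_j<t}2^{-|j|},\qquad t\in(0,1],$$

is strictly increasing and left continuous, and $G(t)\ge G(\theta_j)+2^{-|j|}$ for $t>\theta_j$. Put $e_j:=G(\theta_j)$ and $E:=\{e_j:j\in\mathbb Z\}$. Let $X$ start at $e_0$ and move from $e_j$ to each of $e_{j-1},e_j,e_{j+1}$ with probability $1/3$. The chain is irreducible, aperiodic and recurrent, and $\pi$ is counting measure.

By the properties of $G$, $e_l\to e_j$ if and only if $\theta_l\to\theta_j$ from the left (equality allowed), and then $e_l\to e_j$ from the left. Rotation modulo one preserves convergence from the left, so also $e_{l\pm1}\to e_{j\pm1}$ from the left. Since $z\mapsto I\{z\le s\}$ is left continuous, $P(s|\cdot)$ is continuous on $E$ for every real $s$.

Every ball contains infinitely many states. By the ratio limit theorem, the ratio of the numbers of visits to any two states tends to one a.s. (Chung, 1967, Section I.15). Hence, if the radius is held fixed, $\hat P_m(\{x\})\to0$ a.s. for each $x$. As $E$ is countable, a diagonal choice gives radii $r_m\to0$, decreasing slowly, such that $\hat P_m(\{x\})\to0$ in probability for every $x\in E$. But $P(x,\{x\})=1/3$. By (3), $\Pr(\Delta_m>1/7)\to1$, so (1) fails at every state.

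When $K>1$, thresholds in $E$ may carry too little information, even if $\mathcal H$ is empty.

**Example 11** Let $E=\{(t,-t):0\le t\le1\}$, identified with $[0,1]$, and take $x=0$. For $s\in E$, the only $z\in E$ with $z\le s$ is $s$ itself. Choose distinct $a_1,a_2,\dots\in(1/2,1]$, and let $\varphi_l$ be the tent function of height $1/2$ supported on $[2^{-l-1},2^{-l}]$. From $y$, the chain jumps to $a_l$ with probability $\varphi_l(y)$, $l\ge1$, and otherwise to a uniform point of $E$.

As in Example 1, the chain is aperiodic and positive Harris recurrent. For $s\in E$, $P(s|\cdot)$ is either zero or one of the $\varphi_l$, so it is continuous. The law $P(0,\cdot)$ is uniform, so $\mathcal H$ is empty.

Take $B_m=[0,2^{-m}]$. On $B_m$ every transition law is a multiple of Lebesgue measure, so each $X_{T_m(i)}$ is uniform on $B_m$. Thus $\mathbb E\hat P_m(a_m)=2^m\int\varphi_m=1/8$, whereas $P(a_m|0)=0$. By bounded convergence, (1) fails.

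## 4 Discussion

The proof below uses the strong Markov property, Markov's inequality and the Borel-Cantelli lemma. Besides removing the ergodic and differentiation theorems, it avoids two gaps in the earlier argument. Sancetta's Lemma 43 is proved for a fixed ball but applied to shrinking ones. Our bound holds for each large $m$ separately, so the change of ball is harmless. His Lemma 44 passes from pointwise to uniform convergence of the bias, and this is where atoms must be controlled.

Theorem 8 *i*, applied to rational $s$, shows that $\hat P_m$ converges weakly to $P(x,\cdot)$ a.s., without Condition 6. This is all that Sancetta's Lemma 45, on bounded equicontinuous classes, takes from (1). We make no claim about his results for unbounded functions.

## A Thresholds in the State Space

This appendix is not used in the proof of Theorem 8.

**Proposition 12** *Suppose $P(s|\cdot)$ is continuous at $x$ for each $s\in E$. Then Condition 4 holds in each of the following cases:*

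*i. $E$ is a closed rectangle, bounded or not;*

*ii. $P(x,\cdot)$ gives mass one to the interior of $E$;*

*iii. $K=1$ and Condition 6 holds.*

**Proof.** Fix $s\in\mathbb R^K$ and let $A:=\{z:z\le s\}$. In case *i*, either $A\cap E$ is empty, or $P(s|\cdot)=P(s\wedge b|\cdot)$, where $b$ is the upper corner of $E$ and $s\wedge b\in E$.

In the other cases it is enough to show that $\liminf_{y\to x}P(y,C)\ge P(x,C)$ for $C=A$ and $C=A^c$.

In case *ii*, the interior of $E$ is a countable disjoint union of cubes $s+2^{-n}(j+(0,1]^K)$, with $j\in\mathbb Z^K$, whose closures lie in $E$. Each cube lies in $A$ or in $A^c$. By inclusion-exclusion, its $P(y,\cdot)$ mass is continuous at $x$. Fatou's lemma gives both inequalities.

In case *iii*, $A\cap E$ and $A^c\cap E$ are empty or increasing unions of sets $E\cap(-\infty,t]$ and $E\cap[t,\infty)$ respectively, with $t\in E$. The inequality holds for the former sets by assumption. It holds for the latter by Condition 6, since $P(y,[t,\infty))=1-P(t|y)+P(y,\{t\})$. It passes to increasing unions. ■

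## B Proofs

Write $\mu:=P(x,\cdot)$. For any probability measure $\nu$ and $s\in[-\infty,\infty]^K$, write $\nu(s):=\nu\{z:z\le s\}$.

### B.1 A Single Set

**Lemma 13** *Suppose that $r_m\to0$ and that Condition 2 holds. If $A$ is a Borel set and $P(\cdot,A)$ is continuous at $x$, then $\hat P_m(A)\xrightarrow{a.s.}\mu(A)$.*

**Proof.** Fix $\epsilon\in(0,1)$, and take $m$ so large that $|P(y,A)-\mu(A)|\le\epsilon$ for all $y\in B_m$. Put

$$\xi_i:=I\{X_{T_m(i)+1}\in A\}-\mu(A),$$

and let $\mathcal G_i$ be the sigma algebra of the chain up to time $T_m(i)$. Then $|\xi_i|\le1$, and $\xi_1,\dots,\xi_{i-1}$ are $\mathcal G_i$ measurable. By the strong Markov property,

$$|\mathbb E(\xi_i|\mathcal G_i)|=|P(X_{T_m(i)},A)-\mu(A)|\le\epsilon .$$

Since $e^u\le1+u+u^2$ for $|u|\le1$, we get $\mathbb E(e^{\pm\epsilon\xi_i}|\mathcal G_i)\le1+2\epsilon^2\le e^{2\epsilon^2}$. Conditioning successively gives $\mathbb E\exp\{\pm\epsilon\sum_{i=1}^m\xi_i\}\le e^{2m\epsilon^2}$. By Markov's inequality,

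$$\Pr\left(|\hat P_m(A)-\mu(A)|\ge3\epsilon\right)\le2e^{-3m\epsilon^2}e^{2m\epsilon^2}=2e^{-m\epsilon^2}.$$

This is summable in $m$, and the Borel-Cantelli lemma applies. ■

### B.2 Proof of Theorem 8

**Proof of Theorem 8.** Condition 4 extends to thresholds with infinite coordinates. Indeed, for $M=(c,\dots,c)$ we have $0\le P(s|y)-P(s\wedge M|y)\le1-P(M|y)$, and we may let $y\to x$ and then $c\to\infty$. Lemma 13 therefore gives $\hat P_m(s)\to\mu(s)$ a.s. for each $s\in[-\infty,\infty]^K$. This proves *i*.

Let $Q_n$ consist of $\pm\infty$ and the quantiles of orders $1/n,\dots,(n-1)/n$ of the $K$ marginals of $\mu$. Discard one null set so that $\hat P_m(t)\to\mu(t)$ for all $t\in Q_n^K$ and all $n$. Call $S=\{z:a<z_k<b\}$ a *slab* if $a<b$ are consecutive points of $Q_n$. There are finitely many slabs, and each has $\mu(S)\le1/n$.

Given $s\in\mathbb R^K$, round each coordinate down to $Q_n$, and call the result $t$. The set $\{z\le s\}\setminus\{z\le t\}$ is covered by $K$ slabs, one for each coordinate. Hence

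$$\Delta_m\le\max_{t\in Q_n^K}\left|\hat P_m(t)-\mu(t)\right|+K\max_S\max\{\hat P_m(S),\mu(S)\}.\tag{2}$$

Suppose that $\hat P_m(H)\to\mu(H)$ for every $H\in\mathcal H$. For any slab,

$$\hat P_m(S)=\hat P_m\{z_k\le b\}-\hat P_m\{z_k\le a\}-\hat P_m\{z_k=b\}.$$

The first two masses are values of $\hat P_m$ at points of $Q_n^K$, so they converge to the corresponding masses under $\mu$. The third has lower limit at least $\mu\{z_k=b\}$, by assumption if this number is positive and trivially if it is zero. So $\limsup_m\hat P_m(S)\le\mu(S)\le1/n$. Then (2) gives $\limsup_m\Delta_m\le K/n$ for every $n$, that is, $\Delta_m\to0$.

Conversely, $\{z_k\le b\}$ and $\{z_k<b\}$ are increasing unions of sets $\{z\le s\}$ with $s\in\mathbb R^K$. So, for $H=\{z_k=b\}$ and any probability measure $\nu$,

$$|\nu(H)-\mu(H)|\le2\sup_{s\in\mathbb R^K}|\nu(s)-\mu(s)|.\tag{3}$$

Taking $\nu=\hat P_m$ completes the proof of *ii*.

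Under Condition 6, Lemma 13 applies to each of the countably many $H\in\mathcal H$, so *iii* follows from *ii*. ■
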